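# HOW CLOSELY THE PROXIMAL MULTIPLIER METHOD FOLLOWS THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proximal multiplier method with proximal parameter $\mu$ is compared with the Hestenes–Powell method, which is the case $\mu=0$. For a convex program over a bounded set, having a Kuhn–Tucker pair, the multipliers of the two exact methods are shown to remain within $O(\sqrt\mu)$ of each other at all iterations. The constant depends only on the number of constraints, the diameter of the set, and the initial distance to an optimal multiplier. The exponent is best possible with two constraints, even for the limits of the sequences. For monotone variational inequalities no estimate of this kind exists, already with three linear constraints. Their worst-case separation after $k$ iterations with constant penalty is determined up to an absolute factor.

## 1. INTRODUCTION

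Consider the convex program

(P)  minimize $f_0(x)$ over all $x\in X$ with $f(x)=(f_1(x),\dots,f_m(x))\le0$,

where $X$ is a nonempty closed convex set in a real Hilbert space $H$ and the $f_i$ are differentiable convex functions on $H$. Put $\ell(x,y)=f_0(x)+y\cdot f(x)$. The dual problem is

(D)  maximize $g(y)=\inf_{x\in X}\ell(x,y)$ over $y\in R^m_+$.

We suppose that a Kuhn–Tucker pair $(x^*,y^*)$ exists. In its exact form, the proximal multiplier method of Rockafellar [1] starts from $(x^0,y^0)\in X\times R^m_+$ and, for penalties $c_k>0$, computes
$$x^k\in\arg\min_{x\in X}\Big\{f_0(x)+\frac1{2c_k}\big|[y^{k-1}+c_kf(x)]_+\big|^2+\frac{\mu^2}{2c_k}|x-x^{k-1}|^2\Big\},$$
$$y^k=[y^{k-1}+c_kf(x^k)]_+ .$$
For $\mu=0$ this is the usual method of multipliers. We reserve $(x^k,y^k)$ for a given $\mu>0$, and write $(u^k,v^k)$ for iterates of the usual method with the same penalties and $v^0=y^0$.

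The parameter $\mu$ was introduced in [1] so that the advantages of the proximal term could be had in an algorithm resembling the usual one as closely as desired. The evidence given there is that, in finite dimensions, the constant governing the asymptotic rate tends as $\mu\downarrow0$ to the one for the usual method, provided it is finite [1, Proposition 3]. That proviso forces the Kuhn–Tucker pair to be unique, and the conclusion does not compare the iterates.

Our question is whether a small $\mu$ guarantees, without any regularity of the problem, that $y^k$ stays near $v^k$ *for all $k$*. In particular, when there are many optimal multipliers, must the two methods select nearly the same one?

Except in Corollary 2, $X$ is bounded, and $\delta$ and $R$ denote numbers such that
$$\mu\,\operatorname{diam}X\le\delta,\qquad |y^0-y^*|\le R,\qquad 0<\delta\le R.\tag{1}$$
A step-by-step comparison gives $|y^k-v^k|\le\delta\sqrt k$, which is useless after $(R/\delta)^2$ iterations. For one fixed problem, this can be combined with convergence of the usual method to show that $\sup_k|y^k-v^k|\to0$ as $\mu\downarrow0$. The resulting estimate depends, however, on the speed of that convergence, which (1) does not control. We shall prove the following.

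* For convex programs, $\sup_k|y^k-v^k|\le C_m\sqrt{\delta R}$ for all penalty sequences, where $C_m$ depends only on $m$ (Theorem 1).
* This order is attained by the limiting multipliers of linear programs with $m=2$ and constant penalty. The dependence on $m$ cannot be removed (Theorem 2).
* For the extension to monotone variational inequalities in [1, §5], with constant penalty and $m\ge3$, the worst case of $|y^k-v^k|$ has the order $\min\{\delta\sqrt k,(\delta^2R\sqrt k)^{1/3},R\}$ (Theorem 3). Thus the methods can separate permanently, by a fixed fraction of $R$, after about $(R/\delta)^4$ iterations.

The convergence theory of each method by itself goes back to [1], [2], [3]. The case $\mu=0$ also falls under the proximal point algorithm with a semidefinite proximal term, studied by Ha [4] and recently by Li, Rockafellar and Sun [5]. Small $\mu$ amounts to a separation of primal and dual time scales, whose effect on the stability and convergence rate of gradient descent-ascent is examined in [6], [7]. I know of no earlier comparison of the two sequences that is uniform over both problems and iterations.

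The main tool is geometric. Steepest descent curves and proximal sequences of convex functions on $R^m$ are self-contracted, and their length is therefore at most a dimensional constant times their diameter [8], [9]. This applies to $v^k$ but not to $y^k$, which can oscillate. In §3 the length bound is extended to sequences having only an approximate, averaged form of the property, with movements of order $\delta$ disregarded.

## 2. MONOTONE OPERATORS AND COMPARISON INEQUALITIES

To include variational inequalities, replace $\nabla f_0$ by a monotone mapping $A:H\to H$, continuous from the norm topology to the weak topology. The operator
$$T(x,y)=\Big(A(x)+\sum_iy_i\nabla f_i(x)+N_X(x)\Big)\times\Big(-f(x)+N_{R^m_+}(y)\Big),$$
where $N$ denotes the normal cone, is monotone [1, Proposition 1]. Its zeros are the Kuhn–Tucker pairs, and we continue to assume that one exists. The iteration is
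$$c_k^{-1}\big(\mu^2(x^{k-1}-x^k),\;y^{k-1}-y^k\big)\in T(x^k,y^k).\tag{2}$$
Each step is a monotone variational inequality in $x^k$ over the bounded set $X$, so it is solvable even for $\mu=0$. A sequence satisfying (2) will be called a *run*. Put $|(x,y)|_\mu^2=\mu^2|x|^2+|y|^2$.

**Proposition 1.** *(a) The difference $d^k$ of two runs with the same $\mu\ge0$ and the same penalties satisfies*
$$|d^k|_\mu^2+|d^k-d^{k-1}|_\mu^2\le|d^{k-1}|_\mu^2 .$$
*(b) Whenever $c_i=c_j$,*
$$|y^i-v^j|^2\le|y^{i-1}-v^{j-1}|^2+\mu^2\big(|x^{i-1}-u^j|^2-|x^i-u^j|^2\big).\tag{3}$$

**Proof.** Apply monotonicity to two instances of (2), and use $2(a-b)\cdot b=|a|^2-|b|^2-|a-b|^2$. In case (b), the monotonicity inequality reads
$$\mu^2(x^{i-1}-x^i)\cdot(x^i-u^j)+\big[(y^{i-1}-v^{j-1})-(y^i-v^j)\big]\cdot(y^i-v^j)\ge0.\qquad∎$$

By (a), the points $x^k,y^k,v^k$ are uniquely determined, although $u^k$ need not be. Since $(x^*,y^*)$ gives a constant run,
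$$|v^k-y^*|\le R,\qquad|y^k-y^*|\le\sqrt2\,R.\tag{4}$$
Write $e_k=|y^k-v^k|$. Taking $i=j=k$ in (3) yields
$$e_k^2\le e_{k-1}^2+\delta^2.\tag{5}$$

The next result concerns (P) only. It comes from the standard estimate for averaged saddle point iterates (cf. [10]). For $a<b$, let $\bar y_{ab}$ be the mean of $y^{a+1},\dots,y^b$ with weights $c_{a+1},\dots,c_b$.

**Proposition 2.** *For (P), let $a<b$.*

*(a) For $p\in R^m_+$,*
$$g(p)\ge g(\bar y_{ab})\quad\Longrightarrow\quad|y^b-p|^2\le|y^a-p|^2+\delta^2.\tag{6}$$
*The same holds with $v$ in place of $y$.*

*(b) If $\{y^a,\dots,y^b\}$ and $\{v^a,\dots,v^b\}$ both have diameter at most $s$, then $e_b^2\le e_a^2+\delta^2+4s^2$.*

**Proof.** For $q\in X$ and $p\ge0$, convexity and (2) give
$$c_k[\ell(x^k,p)-\ell(q,y^k)]\le\mu^2(x^{k-1}-x^k)\cdot(x^k-q)+(y^{k-1}-y^k)\cdot(y^k-p),$$
and hence
$$2c_k[\ell(x^k,p)-\ell(q,y^k)]\le|(x^{k-1}-q,y^{k-1}-p)|_\mu^2-|(x^k-q,y^k-p)|_\mu^2.\tag{7}$$
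Let $t=c_{a+1}+\dots+c_b$, and let bars denote the weighted means. Summation and Jensen's inequality yield
$$2t[\ell(\bar x,p)-\ell(q,\bar y)]\le|y^a-p|^2-|y^b-p|^2+\delta^2.\tag{8}$$
The same holds for $(u,v)$ without the term $\delta^2$. The function $g$ is finite on $R^m_+$ because $X$ is bounded. To get (a), use $\ell(\bar x,p)\ge g(p)$ and take the supremum over $q$.

For (b), add (8) at $(q,p)=(\bar u,\bar v)$ to its counterpart for $(u,v)$ at $(q,p)=(\bar x,\bar y)$. The left sides cancel, and what remains rearranges to
$$e_b^2-e_a^2\le\delta^2+(y^b-y^a)\cdot(2\bar v-v^a-v^b)+(v^b-v^a)\cdot(2\bar y-y^a-y^b).$$
Each inner product is at most $2s^2$. ∎

## 3. A LENGTH BOUND FOR APPROXIMATELY ASCENDING SEQUENCES

In this section $\{y^k\}$ is any finite sequence in $R^m$. Call it *$\delta$-ascending* if there exist a real function $g$ on its convex hull, and points
$$\bar y_{ab}\in\operatorname{conv}\{y^{a+1},\dots,y^b\}\qquad(a<b),$$
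such that (6) holds for all $p$ in that hull. No property of $g$ is required, and the values $g(y^k)$ need not increase. We assume throughout the section that the sequence is $\delta$-ascending.

For an interval $I$ of indices, let $y(I)=\{y^k:k\in I\}$ and $\Delta(I)=\operatorname{diam}y(I)$. Let $n(I,s)$ be the largest number of pairs $a_1<b_1\le a_2<b_2\le\cdots$ in $I$ with $|y^{b_i}-y^{a_i}|>s$.

This number can be found greedily. Put $k_0=\min I$, and let $k_i$ be the first index in $I$ with $\Delta([k_{i-1},k_i])>s$, as long as there is one. Call $[k_{i-1},k_i]$ the $i$th *block at scale $s$*. Every block contains an admissible pair, and $b_i\ge k_i$ for every system of pairs. So there are exactly $n(I,s)$ blocks.

We first obtain a linear bound on $n(I,s)$ assuming that the sequence cannot linger in a small region, and then remove that assumption. Fix
$$\lambda=\frac1{2(m+1)},\qquad\alpha=14+\frac{12}\lambda.$$

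**Proposition 3.** *For each integer $M\ge1$ there is $B=B(m,M)$ with the following property. Suppose $s\ge B\delta$, and*
$$n(J,s)<M\quad\text{for every interval }J\subset I\text{ with }\Delta(J)\le\alpha s.\tag{9}$$
*Then $n(I,s)\le B\Delta(I)/s$.*

**Proof.** Choose a finite set $F$ of unit vectors such that every unit vector of $R^m$ is within $\sqrt\lambda/2$ of one of them. Put $B=4M|F|/\sqrt\lambda$. Rescale so that $s=1$; then $(2M+1)\delta^2\le3$ and $4B\delta^2\le1$.

We use induction on the number of indices in $I$, so the conclusion is available for proper subintervals. We may suppose $n=n(I,1)\ge1$, whence $\Delta(I)>1$. Put $Y_i=y^{k_i}$.

*Step 1: reference points.* All points of block $i$ except its last form a set of diameter at most 1 containing $Y_{i-1}$. Let $p_i$ be whichever of $\bar y_{k_{i-1},k_i-1}$ and $\bar y_{k_i-1,k_i}=Y_i$ has the larger value of $g$. (If the block is a single step, let $p_i=Y_i$.) Applying (6) to the two parts of the block gives
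$$g(p)\ge g(p_i)\quad\Longrightarrow\quad|Y_i-p|^2\le|Y_{i-1}-p|^2+2\delta^2.\tag{10}$$
Applying it to the last step alone gives $|Y_i-p_i|^2\le1+\delta^2$.

For $1\le j\le n$, let $P_j$ be one of $p_1,\dots,p_j$ with the largest value of $g$, say $P_j=p_i$. By (10), for $i\le l\le\min\{j,i+M\}$,
$$|Y_l-P_j|^2\le1+(2M+1)\delta^2\le4.$$
If $j\ge i+M$, the $M$ blocks following block $i$ would lie in a ball of radius 3, contrary to (9). Thus $j<i+M$, and
$$|Y_j-P_j|\le2.\tag{11}$$

*Step 2: approximate self-contraction.* Fix $0\le i<j\le n$ and put $\rho=\max_{i\le l<j}|Y_l-P_j|$. The proper subinterval $[k_i,k_{j-1}]$ has $\Delta\le2\rho+2$. By induction it has at most $B(2\rho+2)$ blocks. Summing (10) with $p=P_j$, we find
$$\rho^2\le|Y_i-P_j|^2+4B\delta^2(\rho+1)\le|Y_i-P_j|^2+\rho+1.$$
Hence $\rho\le|Y_i-P_j|+2$. Together with (11), this gives
$$|Y_l-Y_j|\le|Y_i-Y_j|+6\qquad(i\le l\le j).\tag{12}$$

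*Step 3: counting.* By (12), $\Delta([k_i,k_j])\le2(|Y_i-Y_j|+7)$. If $j-i\ge M$, this diameter exceeds $\alpha$ by (9), so $|Y_i-Y_j|>6/\lambda$. The points $Z_i=Y_{iM}$ therefore have mutual distances greater than $6/\lambda$, and
$$|Z_l-Z_j|\le|Z_i-Z_j|+\lambda|Z_i-Z_l|\qquad(i<l<j).$$
This is the $\lambda$-curve condition of Daniilidis, Deville and Durand-Cartagena [11], with the order reversed. The rest of this step is a discrete form of their argument.

Fix $i$ other than the last index. By the law of cosines, the unit vectors from $Z_i$ toward later points have pairwise inner products at least $-\lambda$. Every point of their convex hull is a convex combination of at most $m+1$ of them, and so has squared norm at least $1/(m+1)-\lambda=\lambda$. The direction of the point of least norm thus has inner product at least $\sqrt\lambda$ with each of them. Consequently some $\nu_i\in F$ satisfies
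$$\nu_i\cdot(Z_j-Z_i)\ge\tfrac12\sqrt\lambda\,|Z_j-Z_i|\ge\tfrac12\sqrt\lambda\qquad\text{for all }j>i.$$
One element of $F$ can serve for at most $1+2\Delta(I)/\sqrt\lambda$ indices $i$. It follows that
$$\lfloor n/M\rfloor\le|F|\big(1+2\Delta(I)/\sqrt\lambda\big).$$
Since $\Delta(I)>1$, we get $n\le B\Delta(I)$. ∎

To verify (9), we show that a sequence which lingers must stay near a sphere for long stretches. Small pieces of a sphere are nearly flat, and this permits an induction on dimension.

**Proposition 4.** *For $d=0,\dots,m$ there are $\eta_d>0$ and an integer $M_d$, depending only on $m$ and $d$, with the following property. If $\Delta(I)\le\alpha s$, $\delta\le\eta_ds$, and $y(I)$ lies within $\eta_ds$ of a $d$-dimensional affine set $E$, then $n(I,s)<M_d$.*

**Proof.** For $d=0$, take $\eta_0=1/2$ and $M_0=1$. Given the result for $d-1$, put
$$B=B(m,M_{d-1}),\qquad\tau=\min\Big\{\frac14,\ \frac1B,\ \frac{\eta_{d-1}}{11\alpha^2}\Big\},\qquad\eta_d=\tau^2.$$
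Rescale so that $s=1$, and suppose that $I$ has at least two indices. Among the points $\bar y_{ab}$ with $a<b$ in $I$, let $p$ have the largest value of $g$. The numbers $\phi_k=|y^k-p|^2$ lie in $[0,\alpha^2]$. By (6), each exceeds the running minimum $\phi_k^*=\min\{\phi_j:j\in I,\ j\le k\}$ by at most $\delta^2\le\tau^2$.

Divide $I$ according to the value of $\lfloor\phi_k^*/\tau^2\rfloor$. This produces at most $1+\alpha^2/\tau^2$ intervals $J$, on each of which $\phi$ varies by at most $2\tau^2$. We claim that each satisfies
$$n(J,1)\le B\alpha/\tau.\tag{13}$$

We may assume $n(J,1)\ge1$. Then $\phi>1/4$ somewhere on $J$, and so $|y^k-p|\ge1/3$ throughout $J$. Let $J'\subset J$ be an interval with $\Delta(J')\le\alpha\tau$, and fix $y'\in y(J')$. For every $y\in y(J')$,
$$2|(y-y')\cdot(y'-p)|=\big||y-p|^2-|y'-p|^2-|y-y'|^2\big|\le(2+\alpha^2)\tau^2.$$
Let $\pi$ be the orthogonal projection onto $E$. The points $y,y',p$ are all within $\tau^2$ of $E$, the last because it belongs to $\operatorname{conv}y(I)$. Therefore
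$$|(\pi y-\pi y')\cdot(\pi y'-\pi p)|\le2\alpha^2\tau^2,\qquad|\pi y'-\pi p|\ge\tfrac13-2\tau^2\ge\tfrac15.$$
It follows that $y(J')$ lies within $11\alpha^2\tau^2\le\eta_{d-1}\tau$ of the hyperplane of $E$ through $\pi y'$ with normal $\pi y'-\pi p$. Also $\delta\le\tau^2\le\eta_{d-1}\tau$. The induction hypothesis, used at scale $\tau$, gives $n(J',\tau)<M_{d-1}$.

Thus $J$ satisfies (9) at scale $\tau$, and $\tau\ge B\delta$. Proposition 3 yields $n(J,1)\le n(J,\tau)\le B\alpha/\tau$, which is (13).

In any system of pairs, at most one pair crosses each boundary between the intervals $J$. Any integer $M_d>(1+\alpha^2/\tau^2)(1+B\alpha/\tau)$ will therefore do. ∎

**Proposition 5.** *There is $K=K(m)$ such that every $\delta$-ascending sequence in $R^m$ satisfies*
$$n(I,s)\le K\Delta(I)/s\qquad\text{for all intervals }I\text{ and all }s\ge K\delta.$$

**Proof.** Take $K=\max\{1/\eta_m,B(m,M_m)\}$. Proposition 4 with $E=R^m$ gives (9) with $M=M_m$, and Proposition 3 applies. ∎

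## 4. UNIFORM APPROXIMATION IN CONVEX PROGRAMMING

**Theorem 1.** *There is a constant $C_m$, depending only on $m$, such that for every convex program (P) and starting point satisfying (1), and every sequence of positive penalties,*
$$|y^k-v^k|\le C_m\sqrt{\delta R}\qquad\text{for all }k.$$

**Proof.** Fix $k$, and put $I=[0,k]$ and $s=K\delta$. By Proposition 2(a), both multiplier sequences are $\delta$-ascending. By (4), their diameters are at most $3R$ and $2R$. Proposition 5 shows that together they have at most $5R/\delta$ blocks at scale $s$.

Cut $I$ at the indices $k_i-1$ and $k_i$ for every block of either sequence. This gives at most $1+10R/\delta\le11R/\delta$ consecutive intervals $[a,b]$. Each is either a single step, to which (5) applies, or an interval on which both sequences have diameter at most $s$, to which Proposition 2(b) applies. Since $e_0=0$,
$$e_k^2\le\frac{11R}{\delta}\,(1+4K^2)\,\delta^2.\qquad∎$$

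The estimate persists under the kind of stopping rule for which the proximal term was introduced in [1].

**Corollary 1.** *In Theorem 1, suppose the proximal subproblems are solved only approximately, by points $x^k\in X$ with*
$$\operatorname{dist}\big(0,\nabla F_k(x^k)+N_X(x^k)\big)\le\mu\epsilon_k/c_k,$$
*where $F_k$ is the function minimized at step $k$. Then the multipliers stay within $C_m\sqrt{\delta R}+\sum_k\epsilon_k$ of those of the exact usual method.*

**Proof.** A step with residual $w$ is an exact step from $(x^{k-1}+c_kw/\mu^2,\,y^{k-1})$. This point is within $\epsilon_k$ of $(x^{k-1},y^{k-1})$ in $|\cdot|_\mu$. By Proposition 1(a), the approximate sequence stays within $\sum\epsilon_k$ of the exact proximal run. ∎

**Corollary 2.** *Let $H$ be finite-dimensional and $X$ possibly unbounded. Suppose (P) has a Kuhn–Tucker pair and a bounded set of optimal solutions, and $\inf c_k>0$. For a fixed starting point, $\sup_k|y^k-v^k|=O(\sqrt\mu)$ as $\mu\downarrow0$.*

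**Proof.** The set $X$ and the functions $f_0,\dots,f_m$ have no common direction of recession. Hence the subproblems are solvable, and all sets $\{x\in X:f_i(x)\le\gamma,\ i=0,\dots,m\}$ are bounded.

By Proposition 1(a), $|(x^k,y^k)|_\mu$ is bounded uniformly in $k$ and $\mu\in[0,1]$. The inequality $c_kf(x^k)\le y^k-y^{k-1}$ then bounds the constraint values above. Inequality (7) with $(q,p)=(x^*,0)$ does the same for $f_0(x^k)$. So one ball contains $x^*$ and all primal iterates for $0\le\mu\le1$. Intersect $X$ with this ball and apply Theorem 1. ∎

For the lower bounds we take $c_k\equiv c$. The limits $(x^\infty,y^\infty)$ and $v^\infty$ then exist in finite dimensions, and are a Kuhn–Tucker pair and a solution of (D), respectively [1], [2]. Rescaling the variables and functions, we may assume $\mu=c=1$ and $\delta=\sqrt2$.

Given unit vectors $a_1,\dots,a_N\in R^m_+$, numbers $b_j$, and weights $\epsilon_j>0$, consider the linear program with
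$$X=\Big\{x\in R^N_+:\sum_jx_j\le1\Big\},\qquad\ell(x,y)=\sum_j\epsilon_jx_j(a_j\cdot y-b_j),\tag{14}$$
started from $(0,0)$. Its solution is $x=0$. Its optimal multipliers are the points $y\ge0$ lying in all the half-spaces $G_j=\{y:a_j\cdot y\ge b_j\}$. When the weights decrease rapidly, the usual method projects onto these half-spaces in turn, whereas the proximal method reflects in them.

**Proposition 6.** *Put $p_0=q_0=0$ and*
$$p_j=p_{j-1}+(b_j-a_j\cdot p_{j-1})_+\,a_j,\qquad q_j=q_{j-1}+2(b_j-a_j\cdot q_{j-1})_+\,a_j.$$
*Suppose $b_j-a_j\cdot q_{j-1}<1$ for every $j$. Then $p_N$ is an optimal multiplier for (14), and the weights can be chosen so that $v^\infty$ and $y^\infty$ are arbitrarily near $p_N$ and $q_N$.*

**Proof.** Since $a_i\cdot a_j\ge0$, a point of $G_i$ stays in $G_i$ when moved in the direction $a_j$. This proves the first assertion.

For the second, we choose the weights successively, keeping the later ones zero. Suppose that with $\epsilon_1,\dots,\epsilon_{j-1}$ chosen, the limits are $(0,q)$ and $p$, where $p,q\in G_1\cap\dots\cap G_{j-1}$ are as near $p_{j-1},q_{j-1}$ as desired. This is trivially so for $j=1$. Set $\epsilon_j=\epsilon$, and first examine the runs restarted at these limits. In them only the coordinate $t=x_j$ need be nonzero, and the multiplier moves along $a_j$. Write $\sigma=a_j\cdot y-b_j$.

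For the usual method, (2) is satisfied by $t^k=\min\{1,(-\sigma^{k-1})_+/\epsilon\}$ and $\sigma^k=\sigma^{k-1}+\epsilon t^k$. This run ends at the projection of $p$ onto $G_j$.

For the proximal method, put $d=b_j-a_j\cdot q<1$. If $d\le0$, the run is constant. Otherwise it is given by
$$t^k=(t^{k-1}-\epsilon\sigma^k)_+,\qquad\sigma^k=\sigma^{k-1}+\epsilon t^k.$$
In complex notation, $t^k+\mathrm i\sigma^k=-\mathrm id(1-\mathrm i\epsilon)^{-k}$ for as long as the right side has positive real part. In particular $t^k<1$, so the constraint $\sum x_i\le1$ is inactive. At the next step $t$ becomes zero, and $\sigma$ keeps its previous value forever. The half-turn takes $O(1/\epsilon)$ steps, each multiplying the modulus by $(1+\epsilon^2)^{-1/2}$. Hence the final $\sigma$ tends to $d$ as $\epsilon\downarrow0$, and the final multiplier tends to $q+2da_j$.

Return to the original starting point. Choose $k$ so that, for $\epsilon=0$, the iterates $(x^k,y^k)$ and $v^k$ are near $(0,q)$ and $p$. These iterates are continuous in $\epsilon$ at $0$, since they are bounded, (2) passes to the limit, and its solution is unique in these components. Proposition 1(a) now shows that, for small $\epsilon$, the limits of the original runs are near those of the restarted runs.

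The new limiting multipliers are optimal, so they lie in $G_1\cap\dots\cap G_j$. The primal limit is again $0$: its first $j$ coordinates vanish by feasibility, and the others never leave $0$. This completes the induction. ∎

**Theorem 2.** *Let $\mu>0$, a constant penalty $c>0$, and $0<\delta\le R$ be given.*

*(a) There is a linear program with $m=2$ satisfying (1) for which $|y^\infty-v^\infty|\ge\frac14\sqrt{\delta R}$.*

*(b) For every $m\ge8(R/\delta)^2$, there is a linear program with $m$ constraints satisfying (1) for which $|y^\infty-v^\infty|\ge R/2$. Hence $C_m$ in Theorem 1 cannot be bounded independently of $m$.*

**Proof.** Normalize as above and use Proposition 6, writing $p,q$ for the current points.

For (a), begin with $a=(0,1)$, $b=1/2$. Then $|p|=1/2$ and $q-p=(0,1/2)$. Whenever $q-p=(0,h)$ with $h\ge1/2$, append the following two half-spaces.

First take $a=(\cos\theta,\sin\theta)\ge0$ with $\sin\theta=1/(4h)$, and $b=a\cdot q+1/2$. Then $q$ moves by $a$ and $p$ by $3a/4$. Next take $a=(1,0)$ and $b=a\cdot q$. Then $q$ stays fixed and $p$ moves by $(\frac14\cos\theta,0)$. The outcome is
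$$q-p=\Big(0,\ h+\frac1{16h}\Big).$$
Thus $h^2$ has increased by at least $1/8$, while $p$ has moved by at most 1. After $\lfloor R-\frac12\rfloor$ repetitions we have $|p_N|\le R$ and $|q_N-p_N|^2>R/8>\delta R/16$.

For (b), take the $m$ coordinate vectors as the $a_j$, with $b_j=R/\sqrt m\le1/2$. Then $|p_N|=R$ and $q_N=2p_N$. ∎

## 5. SEPARATION IN VARIATIONAL INEQUALITIES

For a general monotone $A$ there is no dual objective, and the multipliers can make many revolutions. Define
$$\Psi_k=\min\big\{\delta\sqrt k,\ (\delta^2R\sqrt k)^{1/3},\ R\big\}.$$

The upper bound below compares iterates at two different times and averages over the difference, a device familiar from Crandall and Liggett [12] and Kuznetsov [13]. For the lower bound we prescribe finitely many values of $A$ and interpolate, as in [14]. This uses Kirszbraun's theorem [15]: a nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

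**Theorem 3.** *Let $c_k\equiv c$.*

*(a) Every monotone variational inequality as in §2 satisfying (1) has $|y^k-v^k|\le46\,\Psi_k$ for all $k$.*

*(b) Given $\mu,c>0$, $0<\delta\le R$ and $k\ge1$, there is such a problem in $H=R^5$, with $A$ Lipschitz continuous and three linear constraints, for which*
$$|y^j-v^j|\ge\Psi_k/850\qquad\text{for all }j\ge k.$$

*In particular, however small $\delta/R$ is, there are problems whose two multiplier sequences eventually remain at least $R/850$ apart.*

**Proof of (a).** Inequalities (5) and (4) give $e_k\le\delta\sqrt k$ and $e_k\le3R$.

Apply Proposition 1(a) to the proximal run and its shift, and then to that run and $(x^*,y^*)$. The step lengths in $|\cdot|_\mu$ are seen to be nonincreasing, with squares summing to at most $2R^2$. Thus
$$|y^j-y^{j-1}|\le R\sqrt{2/j}.$$
For an integer $h\ge1$, put $S_j=h^{-1}\sum_{i=j}^{j+h-1}|y^i-v^j|^2$. When (3) is summed over these $i$, its primal terms telescope. This and the triangle inequality give
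$$S_j\le S_{j-1}+\delta^2/h,\qquad\big|\sqrt{S_j}-e_j\big|\le(h-1)R\sqrt{2/(j+1)}.$$
Consequently, for $k\ge1$,
$$e_k\le e_{\lfloor k/2\rfloor}+\delta\sqrt{k/h}+4(h-1)R/\sqrt k.$$
With $h=\lceil(\delta k/R)^{2/3}\rceil$, the last two terms total at most $5(\delta^2R\sqrt k)^{1/3}$. Iterate, and note that $5/(1-2^{-1/6})<46$.

**Proof of (b).** Normalize $\mu=c=1$. The first two multipliers of both methods will follow the same spiral. The third will drift in the proximal method only.

*Step 1: parameters.* Put
$$\Omega=\min\{\sqrt k,\ R^2/\delta^2\},\qquad n=\Big\lfloor\min\Big\{\sqrt k,\ \Big(\frac{R^2}{\delta^2\Omega}\Big)^{1/3}\Big\}\Big\rfloor,\qquad R_0=\frac\delta5\sqrt{n^3\Omega}.$$
Then $n\ge1$ and $R_0\le R$. Checking the two possible values of $\Omega$ shows that
$$n\Omega\,\delta^2\ge\Psi_k^2/2.\tag{15}$$

Let $\theta=\Omega/k$ and $r=(1+1/k)/\cos\theta$. We have $n\theta\le1$ and $\cos\theta\ge1-1/(2k)$, so $r^k\le2\mathrm e$. Identify $R^2$ with the complex plane, and define
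$$z^j=R_0r^{-j}\mathrm e^{\mathrm ij\theta},\qquad\Phi(z)=|z|\mathrm e^{\mathrm in\arg z},\qquad\Phi(0)=0.$$
The mapping $\Phi$ has Lipschitz constant $n$, because $1-\cos nt\le n^2(1-\cos t)$. Furthermore,
$$z^{j-1}-z^j=\gamma z^j,\qquad\Phi(z^{j-1})-\Phi(z^j)=\beta\Phi(z^j),$$
where $\gamma=r\mathrm e^{-\mathrm i\theta}-1$ and $\beta=r\mathrm e^{-\mathrm in\theta}-1$. Here $\operatorname{Re}\gamma=1/k$ and $|\beta|\ge\sin n\theta\ge n\theta/2$. Define $\omega$ and $\epsilon>0$ by
$$\omega=1-\beta/|\beta|,\qquad\epsilon^2|\beta|=\frac1{4kn^2}.$$
Then $|\omega|\le2$ and $\epsilon^2\le1/(2n^3\Omega)$, so $2\epsilon R_0<\delta/2$.

Finally, let $d_j=|z^j|^2/(4knR_0)$ for $1\le j\le k$, let $d_j=0$ for $j>k$, and put $h_j=d_1+\dots+d_j$ with $h_0=0$. The $d_j$ are nonincreasing. Since $R_0/(2\mathrm e)\le|z^j|\le R_0$ for $j\le k$,
$$\frac{R_0}{120n}<h_k\le\frac{R_0}{4n}.\tag{16}$$

*Step 2: the prescribed runs.* Choose a large integer $J>k$, and then a small $\kappa>0$. Write $x=(\xi,w)\in R^2\times R^3$, and take
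$$X=\{x:|x|\le\delta/2,\ w_3\ge0\},\qquad f(x)=w/\kappa,\qquad y^*=(R_0,R_0,0).$$
For $0\le j\le J$, define the nonnegative vectors
$$y^j=y^*+(z^j,h_j),\qquad v^j=y^*+(z^j,0).$$
Let $x^0=(\epsilon\Phi(z^0),0)$, and for $1\le j\le J$ let
$$x^j=\big(\epsilon\Phi(z^j),\ \kappa(y^j-y^{j-1})\big),\qquad u^j=\big(\epsilon\omega\Phi(z^j),\ \kappa(v^j-v^{j-1})\big).$$
All these points lie in $X$ when $\kappa$ is small. For $1\le j\le J$, prescribe
$$A(x^j)=x^{j-1}-x^j-(0,y^j/\kappa),\qquad A(u^j)=-(0,v^j/\kappa),\qquad A(0)=-(0,y^*/\kappa).\tag{17}$$
With these values, both sequences satisfy (2) up to step $J$. The pair $(0,y^*)$ is a Kuhn–Tucker pair. So is $(0,y^*+(0,0,h_k))$, by virtue of the constraint $w_3\ge0$ in $X$.

*Step 3: monotonicity.* For any two of the points in (17), the product $(A(x)-A(x'))\cdot(x-x')$ has the form $Q+O(\kappa^2)$, with $Q$ independent of $\kappa$. We check that $Q>0$. Write $z=z^j$ and $z'=z^l$, and treat the point $0$ as a point $u^l$ with $z'=0$.

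For $u^j,u^l$ with $j\ne l$, we have $Q=|z-z'|^2/k>0$.

For $x^j,x^l$ with $j\ne l$, the sequences $d$ and $h$ are oppositely ordered, so
$$Q=\frac{|z-z'|^2}k+\epsilon^2(\operatorname{Re}\beta)|\Phi(z)-\Phi(z')|^2-(d_j-d_l)(h_j-h_l)\ge\frac{3|z-z'|^2}{4k}>0.$$

For $x^j,u^l$,
$$Q=\frac{|z-z'|^2}k+\epsilon^2\,[\beta\Phi(z)]\cdot[\Phi(z)-\omega\Phi(z')]-d_jh_j.$$
Split the second bracket as $(1-\omega)\Phi(z)+\omega(\Phi(z)-\Phi(z'))$. The inner product is then at least
$$|\beta|\big(|z|^2-2n|z||z-z'|\big)\ge|\beta|\big(\tfrac12|z|^2-2n^2|z-z'|^2\big).$$
By (16), $d_jh_j\le|z|^2/(16kn^2)$. Hence
$$Q\ge\frac{|z-z'|^2}{2k}+\frac{|z|^2}{16kn^2}>0.$$

For small $\kappa$, therefore, the finitely many points in (17) are distinct and $A$ is strictly monotone on them. It follows that $x\mapsto x-tA(x)$ is nonexpansive on them for some $t>0$. Let $W$ be a nonexpansive extension to $R^5$. Then $x\mapsto(x-W(x))/t$ is a Lipschitz continuous monotone extension of $A$.

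*Step 4: the separation.* By uniqueness, the two methods generate the prescribed multipliers up to step $J$. Thus $e_j=h_k$ for $k\le j\le J$. For $j>J$, Proposition 1(a), applied to the two Kuhn–Tucker pairs of Step 2, gives
$$e_j\ge h_k-|x^J|-2|z^J|.$$
The subtracted terms are as small as we wish for large $J$ and small $\kappa$. By (16) and (15), we obtain for all $j\ge k$
$$e_j\ge\frac{R_0}{120n}=\frac{\delta\sqrt{n\Omega}}{600}\ge\frac{\Psi_k}{850}.$$
The last assertion of the theorem follows on taking $k\ge(R/\delta)^4$, for which $\Psi_k=R$. ∎

**Remark.** The examples in Theorems 2 and 3 vary with $\delta/R$. They show what can be guaranteed from (1) alone, and an individual problem may behave better. The constant $C_m$ supplied by Proposition 4 is very large, and its true growth with $m$ is not determined here.
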